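\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\rank}{rank}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\ip}[1]{\left\langle{#1}\right\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}

\title{Hybrid Riemannian Conjugate Gradient Methods and Matrix Completion within $O(\log n)$ of the Dimension Count on Dense Random Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to an additive $O(\log n)$, the rank needed to fit arbitrary real data on a random set of entries of an $m\times n$ matrix. Each entry is observed independently with a fixed probability, and $m$ and $n$ are comparable. Let $r_\Omega$ be the least rank at which the dimension of the fixed-rank manifold reaches the number of observations. Almost no data can be fitted below this rank. We prove that, with high probability, all real data can be fitted exactly with rank at most $r_\Omega+O(\log n)$, and that the generic completion rank is $r_\Omega+O(1)$. At rank $r_\Omega+O(\log n)$, the hybrid Riemannian conjugate gradient methods with strong Wolfe steps converge linearly to an exact fit when they start from a large multiple of a specially constructed point. This point and the rate of convergence depend on the pattern but not on the data.
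\end{abstract}

\section{Introduction}
This paper is concerned with low-rank matrix completion, a principal application of the Riemannian conjugate gradient method. In \cite{vandereycken}, Vandereycken posed it as a least-squares problem on the manifold of $m\times n$ matrices of rank $r$. His convergence analysis uses a regularization term that keeps the iterates away from matrices of lower rank. Wei, Cai, Chan, and Leung \cite{wei} gave recovery guarantees for Riemannian gradient and restarted conjugate gradient methods. Cai, Lu, and You \cite{cai} recently obtained a nearly optimal sample size for the gradient method. These guarantees assume that the data come from an incoherent matrix of rank $r$, and that the number of observations exceeds the dimension of the manifold by at least a logarithmic factor.

In \cite{sakai}, Sakai and Iiduka extended the hybrid conjugate gradient methods of Dai and Yuan \cite{dai} to manifolds by means of the scaled vector transport of Sato and Iwai \cite{sato}. Under a uniform Lipschitz condition, they proved that the gradient norms have lower limit zero. One of their test problems \cite[Problem 4.7]{sakai} is a completion problem of a different kind. Each entry is observed with probability $1/2$, the rank is comparable to the size of the matrix, and the data are independent Gaussian numbers with no low-rank structure. Recovery theory does not apply to this problem, and a small gradient does not show that the data have been fitted. This raises two questions. For which ranks does an exact fit exist? Can the methods reach one at those ranks?

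The first question belongs to the theory of completion ranks \cite{bbs,kalai,kiraly}. For a set $\Omega$ of observed positions, counting dimensions shows that almost all data require rank at least
\begin{align}\label{eq:count}
r_\Omega:=\min\{r\in\mathbb{Z}_{\ge0}: r(m+n-r)\ge|\Omega|\}.
\end{align}
Over the complex numbers, almost all data require the same rank, called the generic completion rank. Over the real numbers, several ranks may occur on open sets of data, and special data may require still more. Bernstein, Blekherman, and Sinn \cite{bbs} proved that twice the generic rank always suffices, and that the factor two is attained by a triangular pattern. For a square matrix with half of its entries observed at random, $r_\Omega\approx0.293n$, whereas fitting the columns one at a time uses rank about $0.5n$.

The generic problem has a counterpart in rigidity theory. There it has been conjectured that the dimension count is asymptotically correct for random graphs (see \cite[Section 6]{jordan}). Peled and Peleg \cite{peled} treated a range of sparse graphs, and the bounds in \cite{jordan,klm} for dense graphs are within a constant factor of the count.

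In this paper, we fix the probability of observation and assume that $m$ and $n$ are comparable. We show that, with high probability, \emph{every} real data matrix has a completion of rank at most $r_\Omega+O(\log n)$, and that the generic completion rank is $r_\Omega+O(1)$. We also construct a point, independent of the data, such that both hybrid methods converge linearly to an exact completion of rank $r_\Omega+O(\log n)$ from every sufficiently large multiple of it (Theorem \ref{thm:main}). Neither restarts nor regularization are needed. We make no claim about other initial points, and we do not bound the linear rate in terms of $n$. A separate fixed-point iteration halves its error at every step, at a polynomial arithmetic cost per step (Proposition \ref{prop:fixed}).

The initial point is a low-rank matrix that vanishes on $\Omega$ and satisfies a transversality condition. This condition is a rectangular form of the strong Arnold property of Colin de Verdi\`ere \cite{cdv}. The choice of the right factor resembles the orthogonal representations of Lov\'asz, Saks, and Schrijver \cite{lss}. To prove transversality, we compare adding a constraint with deleting a variable. Comparisons of this type go back to Aizenman, Sims, and Starr \cite{ass}, and they were used in \cite{coja} to find the ranks of sparse random matrices to leading order. The new step here is a one-step inequality with a strict margin, which keeps the total error down to $O(n\log n)$ in a system of order $n^2$.

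The rest of the paper has four sections. Section \ref{sec:prelim} states the problem and recalls the hybrid methods. Section \ref{sec:main} constructs the initial point, states the main results, and proves transversality. Section \ref{sec:conv} gives the convergence analysis. Section \ref{sec:end} lists the questions that remain.

\section{Riemannian Conjugate Gradient Methods for Matrix Completion}\label{sec:prelim}
We begin with notation. We write $[m]:=\{1,\dots,m\}$ and use the Frobenius inner product and norm. For $\Omega\subset[m]\times[n]$, let $\real^\Omega$ be the space of matrices that vanish outside $\Omega$, and let $P_\Omega$ be the orthogonal projection onto it. Similarly, $\real^N$ denotes the vectors in $\real^m$ that vanish outside $N\subset[m]$. A matrix $X$ is a \emph{completion} of $A$ if $P_\Omega X=P_\Omega A$.

The real $m\times n$ matrices of rank $r$ form a manifold $M_r$ of dimension $r(m+n-r)$. If $X=UV^\top\in M_r$ with $U\in\real^{m\times r}$ and $V\in\real^{n\times r}$, then $T_XM_r$ consists of the matrices $EV^\top+UF^\top$. Its orthogonal complement is $\{Z:U^\top Z=0,\ ZV=0\}$.

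\begin{problem}\label{pbl}
For $A\in\real^{m\times n}$,
\begin{align*}
\textrm{minimize}&\quad f(X)=\norm{P_\Omega(X-A)}^2,\\
\textrm{subject to}&\quad X\in M_r.
\end{align*}
\end{problem}

The gradient $\grad f(X)$ is the projection of $2P_\Omega(X-A)$ onto $T_XM_r$. We use the retraction for which $R_X(\Xi)$ is the best rank-$r$ approximation of $X+\Xi$. It is smooth near $\Xi=0$ \cite{absil}, and we only consider steps at which it is smooth. With $g_k:=\grad f(X_k)$ and $\eta_0:=-g_0$, the iteration is
\begin{align*}
X_{k+1}=R_{X_k}(\alpha_k\eta_k),\qquad \eta_{k+1}=-g_{k+1}+\beta_{k+1}\mathcal{T}^{(k)}\eta_k,
\end{align*}
and it stops if the gradient vanishes. The scaled vector transport is
\begin{align*}
\mathcal{T}^{(k)}:=\omega_k\mathrm{D}R_{X_k}(\alpha_k\eta_k),\qquad
\omega_k:=\min\left\{1,\frac{\norm{\eta_k}}{\norm{\mathrm{D}R_{X_k}(\alpha_k\eta_k)[\eta_k]}}\right\}.
\end{align*}
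For $\psi_k(\alpha):=f(R_{X_k}(\alpha\eta_k))$ and $0<c_1<c_2<1$, the step size $\alpha_k>0$ satisfies the strong Wolfe conditions
\begin{align}\label{eq:wolfe}
\psi_k(\alpha_k)\le\psi_k(0)+c_1\alpha_k\psi_k'(0),\qquad|\psi_k'(\alpha_k)|\le c_2|\psi_k'(0)|.
\end{align}
The Dai-Yuan and Hestenes-Stiefel parameters are
\begin{align*}
\beta_k^{\rm DY}=\frac{\norm{g_k}^2}{\ip{g_k,\mathcal{T}^{(k-1)}\eta_{k-1}}-\ip{g_{k-1},\eta_{k-1}}},\qquad
\beta_k^{\rm HS}=\frac{\ip{g_k,g_k-\mathcal{T}^{(k-1)}g_{k-1}}}{\norm{g_k}^2}\beta_k^{\rm DY}.
\end{align*}
With $\sigma:=(1-c_2)/(1+c_2)$, the two hybrid methods of \cite{sakai} use
\begin{align}
\label{eq:h1}\beta_k&=\max\{0,\min\{\beta_k^{\rm DY},\beta_k^{\rm HS}\}\},\\
\label{eq:h2}\beta_k&=\max\{-\sigma\beta_k^{\rm DY},\min\{\beta_k^{\rm DY},\beta_k^{\rm HS}\}\}.
\end{align}
The next lemma is the algebraic part of the proof of \cite[Theorem 3.2]{sakai}. It uses no Lipschitz condition.

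\begin{lemma}[Dai and Yuan \cite{dai}, Sakai and Iiduka \cite{sakai}]\label{lem:dy}
Let $k\ge1$ and suppose that $g_0,\dots,g_k$ are nonzero. Under \eqref{eq:wolfe} and either \eqref{eq:h1} or \eqref{eq:h2}, we have $\beta_k^{\rm DY}>0$, $\ip{g_k,\eta_k}<0$, and
\begin{align}\label{eq:dy}
\frac{\norm{\eta_k}^2}{\ip{g_k,\eta_k}^2}\le\xi_k^2\frac{\norm{\eta_{k-1}}^2}{\ip{g_{k-1},\eta_{k-1}}^2}+\frac1{\norm{g_k}^2}.
\end{align}
Here $|\xi_k|\le1$ and $\xi_k=\rho_k/(1+(\rho_k-1)l_k)$, where $\rho_k:=\beta_k/\beta_k^{\rm DY}$ and $|l_k|\le c_2$.
\end{lemma}

The denominator of $\xi_k$ is at least $1-(1+\sigma)c_2=\sigma$, and $|\rho_k|\le|\beta_k^{\rm HS}|/\beta_k^{\rm DY}$. Hence
\begin{align}\label{eq:xi}
|\xi_k|\le\min\left\{1,\frac{\norm{g_k-\mathcal{T}^{(k-1)}g_{k-1}}}{\sigma\norm{g_k}}\right\}.
\end{align}

\begin{definition}[Regular zero]
A point $X=UV^\top\in M_r$ is regular if $P_\Omega(T_XM_r)=\real^\Omega$. Equivalently, the only $Z\in\real^\Omega$ with $U^\top Z=0$ and $ZV=0$ is $Z=0$. A regular zero is a regular point with $P_\Omega X=0$.
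\end{definition}

The generic completion rank is the least $r$ for which $M_r$ has a regular point \cite[Remark 2.3]{bbs}. A regular point shows that some open set of real data can be fitted. A regular zero shows that all real data can be fitted, since $P_\Omega(M_r)$ is then a cone containing a neighborhood of the origin.

\section{An Initial Point near the Dimension Count and Its Analysis}\label{sec:main}
\subsection{Proposed initial point and main results}
Fix $p\in(0,1)$ and $\Lambda\ge1$. From now on, $n$ is large, $n/\Lambda\le m\le\Lambda n$, and $\Omega$ contains each position independently with probability $p$. We put $N_j:=\{i:(i,j)\in\Omega\}$. The letter $N$ denotes a random subset of $[m]$ with the same law as $N_j$. The symbols $c$ and $C$ denote positive constants that depend only on $p$ and $\Lambda$ and may change from line to line. ``With high probability'' means with probability $1-O(1/n)$.

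Let $r_*$ be the smaller root of $x(m+n-x)=pmn$, and let $\mu:=r_*/n$. Then $r_*\ge pmn/(m+n)$ and
\begin{gather*}
(m-r_*)(n-r_*)=(1-p)mn,\\
pm-r_*=\mu(m-r_*),\qquad p-\mu=\frac{r_*(n-r_*)}{mn}.
\end{gather*}
In particular, $m-r_*\ge(1-p)m$ and $n-r_*\ge(1-p)n$. We set
\begin{align*}
\gamma:=\frac{p(1-p)}{4(1+\Lambda)},\quad q:=\mu+2\gamma,\quad
\lambda:=\frac{|\log(1-p)|}{\gamma},\quad\zeta:=\frac{(1-p)\gamma}{4\Lambda}.
\end{align*}
The above relations give $\mu\ge4\gamma$ and $q\le p-2\gamma$. Also, $8\gamma\le1\le\lambda$.

The construction applies to an integer $r$ with $|r-r_*|\le\log^2n$, and all estimates below are uniform in this range. With $h:=m-r$, we have
\begin{align}\label{eq:sizes}
r=(\mu+o(1))n,\qquad pm-r=(\mu+o(1))h.
\end{align}
On this range, the derivative of $x(m+n-x)$ is at least $(1-p)n$. By Hoeffding's inequality, with high probability,
\begin{align}\label{eq:omega}
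\bigl||\Omega|-pmn\bigr|\le n\log n,\qquad\text{and so}\qquad|r_\Omega-r_*|\le C\log n.
\end{align}

We need a standard concentrator of bounded degree.

\begin{lemma}\label{lem:conc}
For each $\delta>0$, there is $D=D(\delta,p,\Lambda)$ for which there exist sets $S^0_1,\dots,S^0_r\subset[m]$ with the following properties. Each $S^0_\tau$ contains $\tau$ and has at most $D$ elements, each $i\in[m]$ lies in at most $D$ of the sets, and each $I\subset[m]$ with $|I|\le r-\delta n$ meets at least $|I|$ of them.
\end{lemma}
\begin{proof}
For every $d\ge3$, there is a $d$-regular bipartite multigraph with $m$ vertices on each side whose second singular value is at most $2\sqrt d$ \cite{mss}. By Tanner's bound \cite{tanner}, a set $I$ of $xm$ left vertices has at least $mx/(x+4/d)$ neighbors. Divide the right side into $r$ nonempty classes of size at most $b:=\lceil m/r\rceil\le C$. Let $S^0_\tau$ consist of $\tau$ and the neighbors of the $\tau$-th class. Take a constant $d\ge8b\max\{1,\Lambda/\delta\}$. If $x\le1/(2b)$, then $I$ has at least $b|I|$ neighbors, which lie in at least $|I|$ classes. Otherwise, at most $8bm/d\le\delta n$ right vertices are not neighbors of $I$, so the neighbors lie in at least $r-\delta n$ classes.
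\end{proof}

The construction uses constants $\delta$ and $t$ that depend only on $p$ and $\Lambda$. They will be fixed in Lemmas \ref{lem:U} and \ref{lem:T}, respectively.
\begin{enumerate}
\item Let $w$ be the largest integer with $(1-p)^{w+D}\ge2t(\log n)/n$. For each $\tau\in[r]$, draw $w$ elements of $[m]$ uniformly and independently. Let $S'_\tau$ be the set of values drawn, and put $S_\tau:=S^0_\tau\cup S'_\tau$.
\item Let $U_{i\tau}$ be standard Gaussian if $i\in S_\tau$, and zero otherwise.
\item Put $T(N):=\{\tau\in[r]:S_\tau\cap N=\emptyset\}$ and $T_j:=T(N_j)$. Let $V_{j\tau}$ be standard Gaussian if $\tau\in T_j$, and zero otherwise.
\end{enumerate}
All draws and Gaussian variables are independent of each other and of $\Omega$. The proposed point is $X_*:=UV^\top$. If $U_{i\tau}V_{j\tau}\ne0$, then $i\in S_\tau$ and $S_\tau\cap N_j=\emptyset$. Therefore, $P_\Omega X_*=0$.

\begin{theorem}\label{thm:zero}
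There is $C_0=C_0(p,\Lambda)$ such that, for $r=\lceil r_*+C_0\log n\rceil$, the matrix $X_*$ is a regular zero of rank $r$ with high probability.
\end{theorem}

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$ and $\Lambda\ge1$. Let $n/\Lambda\le m\le\Lambda n$, and let $\Omega$ contain each position independently with probability $p$. There is $C=C(p,\Lambda)$ such that the following hold with probability $1-O(1/n)$.
\begin{itemize}
\item[(i)] Every $A\in\real^{m\times n}$ has a real completion of rank at most $r_\Omega+C\log n$. If $r<r_\Omega$, the infimum in Problem \ref{pbl} is positive for almost every $A$.
\item[(ii)] The generic completion rank lies between $r_\Omega$ and $r_\Omega+C$.
\item[(iii)] Let $r_\Omega+C\log n\le r\le\min\{m,n\}$ and $0<c_1<c_2<1$. There are $X_*\in M_r$, $s_0>0$, and $\vartheta\in(0,1)$, all independent of $A$, with the following property. For every $A$ and every $s>s_0\norm{P_\Omega A}$, the hybrid methods \eqref{eq:h1} and \eqref{eq:h2} started at $X_0=sX_*$ are well defined. For any step sizes satisfying \eqref{eq:wolfe},
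\begin{align*}
f(X_k)\le\vartheta^k\norm{P_\Omega A}^2,
\end{align*}
and the iterates stop at, or converge to, a completion of $A$ in $M_r$.
\end{itemize}
\end{theorem}

Before giving the proofs, we describe the difficulty in Theorem \ref{thm:zero}. Regularity is the independence of a linear system whose numbers of equations and unknowns are of order $n^2$ and differ by only $O(n\log n)$. The unknowns come in $r$ blocks of size $h$, and each of the $n$ columns contributes about $\mu h$ equations. We show that, up to a small error, a new column does one of two things. Either all of its equations are independent of the earlier ones, or it removes at least a fraction $q$ of the dimensions that deleting one block would remove. In the second case, we may replace the column by the deletion of a block with probability $q$. Since $q>\mu$, this exchange is favorable. Repeating it bounds the number of dependencies by $O(n\log n)$. A further $O(\log n)$ blocks then rule out dependencies altogether.

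\subsection{Analysis of a single column}
Let $U_N$ be the submatrix of $U$ with rows in $N$, and put $\varphi(N):=r-\rank U_N$. For matrices with independent Gaussian entries on a given support, the rank of every submatrix almost surely equals the size of a maximum matching in its support \cite{edmonds}.

\begin{lemma}\label{lem:U}
There is $\delta=\delta(p,\Lambda)\in(0,\gamma]$ such that, for any constant $t$, the following hold with high probability.
\begin{itemize}
\item[(a)] $U$ has rank $r$, and every set of at most $r-\delta n$ of its rows is linearly independent.
\item[(b)] $\mathcal{M}:=\E_N\exp(\lambda\min\{\varphi(N),2\delta n\})\le n^C$, where $C$ may depend on $t$.
\item[(c)] $\Prob_N(T(N)\cap B=\emptyset)\le n^{-t|B|/n}$ for every $B\subset[r]$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from Lemma \ref{lem:conc} and Hall's theorem. For the other parts, put $\theta:=(1-p)^w$. Note that $w$ and $r\theta$ are of order $\log n$, and that $w\le\log n/|\log(1-p)|$.

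For (b), we first take probabilities over both $N$ and the draws. Write $S'(Q):=\bigcup_{\tau\in Q}S'_\tau$. If $\varphi(N)\ge x\ge1$, the deficiency form of Hall's theorem gives $Q\subset[r]$ with
\begin{align}\label{eq:def}
|Q|-|S'(Q)\cap N|\ge x.
\end{align}
Take $Q$ minimal and let $y:=|Q|\ge x$. A row that occurs exactly once among the $wy$ draws for $Q$ cannot lie in $N$, since otherwise the index that drew it could be removed from $Q$. If $z$ draws repeat an earlier value, at least $wy-2z$ rows occur exactly once. Each draw is a repeat with conditional probability at most $wy/m$. Hence the probability that some minimal $Q$ has size $y$ is at most
\begin{align}\label{eq:small}
\binom ry\theta^y\left(1+\frac{wy}{(1-p)^2m}\right)^{wy}
\le\left[\frac{er\theta}{y}\exp\left(\frac{w^2y}{(1-p)^2m}\right)\right]^y.
\end{align}
Choose $c_0=c_0(p,\Lambda)>0$ so that the exponential is at most $n^{1/4}$ for $y\le c_0n/w$. It is at most $2$ for $y\le\sqrt n$. Thus, the bracket is at most $e^{-2\lambda-1}$ for $C\log n\le y\le c_0n/w$.

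Next, consider $y>c_0n/w$. By \eqref{eq:sizes}, we have $|N|\ge r+\gamma h$ except with probability $e^{-cn}$. If \eqref{eq:def} holds, then all $wy$ draws avoid $N\setminus N'$ for some $N'\subset N$ of size $y$. Given such an $N$, the probability that this happens for some $Q$ of size $y$ is at most
\begin{align*}
\binom ry\binom my\left(1-\frac{\gamma h}m\right)^{wy}\le\left(Cw^2e^{-cw}\right)^y\le e^{-cn}.
\end{align*}
Consequently, there is an event $\mathcal{E}$, containing $\{|N|<r+\gamma h\}$, outside which no set of size greater than $c_0n/w$ satisfies \eqref{eq:def}. It has probability at most $e^{-c_*n}$, where $c_*>0$ depends on neither $\delta$ nor $t$. Fix $\delta:=\min\{\gamma,c_*/(2\lambda)\}$. By \eqref{eq:small},
\begin{align*}
\Prob(\{\varphi(N)\ge x\}\setminus\mathcal{E})\le e^{-2\lambda x}\qquad(x\ge C\log n).
\end{align*}
The event $\mathcal{E}$ contributes at most $1$ to $\E\mathcal{M}$, so $\E\mathcal{M}\le n^C$. Markov's inequality gives (b).

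For (c), note that with high probability each row lies in at most $\log^2n$ of the sets $S_\tau$, since the number of times it is drawn is binomial with mean $O(\log n)$. Also, with high probability, $|S_{\tau'}\setminus S_\tau|\ge w/2$ for all $\tau\ne\tau'$. Indeed, this fails for a given pair with probability at most $2^w((2w+D)/m)^{w/2}$.

Fix such sets and let $\mathcal{E}_\tau:=\{S_\tau\cap N=\emptyset\}$. Janson's inequality \cite{alon} bounds the probability that no $\mathcal{E}_\tau$ with $\tau\in B$ occurs by $\exp(-\Sigma_1+\Sigma_2/2)$. Here $\Sigma_1:=\sum_{\tau\in B}\Prob(\mathcal{E}_\tau)$, and $\Sigma_2$ is the sum of $\Prob(\mathcal{E}_\tau\cap\mathcal{E}_{\tau'})$ over ordered pairs of distinct indices in $B$ whose sets intersect. We have
\begin{align*}
\Sigma_1\ge\frac{2t|B|\log n}{n},\qquad\Sigma_2\le(w+D)(\log^2n)\,\theta^{1/2}\,\Sigma_1\le\Sigma_1,
\end{align*}
which proves (c).
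\end{proof}

From now on, we condition on sets $S_\tau$ and a matrix $U$ satisfying (a)--(c). The pairs consisting of $N_j$ and the $j$-th row of $V$ are then independent. Put
\begin{align*}
H:=\ker U^\top,\qquad d(N):=\dim(H\cap\real^N)=|N|-r+\varphi(N).
\end{align*}
The space $H$ has dimension $h$. For a subspace $W\subset H$ of codimension $b$ in $H$, define the \emph{gain} and the \emph{error} by
\begin{align*}
G(W,N)&:=d(N)-\dim(W\cap\real^N),\\
u(W,N)&:=\max\bigl\{0,\ \min\{d(N),qb\}-G(W,N)\bigr\}.
\end{align*}

\begin{lemma}\label{lem:col}
For every fixed subspace $W\subset H$, the following hold.
\begin{itemize}
\item[(i)] If $\dim W\le(1-p)r/4$, then $\Prob(W\cap\real^N\ne\{0\})\le e^{-cn}$.\item[(ii)] $\E\exp(4\gamma u(W,N))\le\mathcal{M}+3$.
\end{itemize}
\end{lemma}
\begin{proof}
We reveal membership in $N$ one row at a time. Let $Z$ be the set of revealed rows that are outside $N$, and let $W_Z$ consist of the vectors of $W$ that vanish on $Z$. As long as some vector of $W_Z$ is nonzero at an unrevealed row, we reveal the first such row. Let $Y$ be the set of rows that are unrevealed at the end. Given the history, the rows of $Y$ lie in $N$ independently with probability $p$. Each row added to $Z$ lowers $\dim W_Z$ by one. So, at the end,
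\begin{align}\label{eq:WZ}
W\cap\real^N=W_Z\subset H\cap\real^{N\setminus Y},\qquad\dim W_Z=h-b-|Z|.
\end{align}
If $W_Z=\{0\}$, then $u(W,N)=0$. Suppose that $W_Z\ne\{0\}$. The rows of $U$ in $N\setminus Y$ are then dependent, and (a) gives
\begin{align}\label{eq:dep}
|N\setminus Y|>r-\delta n\ge r/2,\qquad\varphi(N\setminus Y)\le2\delta n.
\end{align}
In particular, at least $\lceil r/2\rceil$ rows have been revealed, and at most $\dim W$ of the first $\lceil r/2\rceil$ were outside $N$. Hoeffding's inequality yields (i).

For (ii), we substitute $|N\setminus Y|=m-|Y|-|Z|$ into $\dim W_Z\le d(N\setminus Y)$. We also substitute $d(N)\ge|N|-r$ into the definition of the gain. By \eqref{eq:WZ}, this gives
\begin{align*}
|Y|\le b+\varphi(N\setminus Y),\qquad G(W,N)\ge b-|Y\setminus N|.
\end{align*}
Since $1-q\ge1-p+2\gamma$, these inequalities and \eqref{eq:dep} imply that, in all cases, $u(W,N)\le\max\{0,x_1+x_2\}$, where
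\begin{align*}
x_1:=|Y\setminus N|-(1-p+\gamma)|Y|,\qquad x_2:=\min\{\varphi(N\setminus Y),2\delta n\}-\gamma|Y|.
\end{align*}
Hoeffding's lemma, applied given the history, shows that $\E e^{8\gamma x_1}\le1$. The history determines $Y$ and $N\setminus Y$, and the event $N\cap Y=\emptyset$ has conditional probability $(1-p)^{|Y|}=e^{-\lambda\gamma|Y|}$. Hence
\begin{align*}
\E e^{\lambda x_2}=\E\left[e^{\lambda\min\{\varphi(N),2\delta n\}}\mathbf 1_{\{N\cap Y=\emptyset\}}\right]\le\mathcal{M}.
\end{align*}
Finally, $e^{4\gamma u}\le1+e^{8\gamma x_1}+e^{8\gamma x_2}\le2+e^{8\gamma x_1}+e^{\lambda x_2}$, which proves (ii).
\end{proof}

Put $L_j:=H\cap\real^{N_j}$ and $d_j:=\dim L_j$. By (b) and Markov's inequality, with high probability, $\varphi(N_j)\le\log^2n$ for all $j$ and $\sum_j\varphi(N_j)\le n\log\mathcal{M}+n$. Together with \eqref{eq:sizes}, \eqref{eq:omega}, and Hoeffding's inequality for the $|N_j|$, this shows that, with high probability,
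\begin{align}\label{eq:d}
\gamma h\le d_j\le\left(\mu+\frac\gamma2\right)h\quad(j\in[n]),\qquad\sum_{j=1}^nd_j\le pmn-rn+Cn\log n.
\end{align}

\subsection{Analysis of the whole system}
Let $\chi_1,\dots,\chi_n\in\{0,1\}$ be auxiliary independent coins with mean $q$. For $I\subset[n]$, define a greedy process as follows. Start from $B=[r]$ and go through $j=n,\dots,1$. Whenever $j\notin I$, $\chi_j=1$, and $T_j\cap B\ne\emptyset$, delete $\min(T_j\cap B)$ from $B$. Let $\mathcal{G}(I)$ be the final set. One step of this process preserves inclusion between two current sets. So the process started from any subset of $[r]$ ends inside $\mathcal{G}(I)$.

\begin{lemma}\label{lem:T}
There are constants $\varepsilon>0$ and $t\ge4/\gamma$ such that $T_1,\dots,T_n$ have the following properties with high probability.
\begin{itemize}
\item[(i)] With probability at least $1-1/n$ over the coins, $|\mathcal{G}(I)|\le\gamma|I|$ for all $I$ with $|I|\le\varepsilon n$.
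\item[(ii)] If $B\subset[r]$ and $|B|\ge\varepsilon\gamma n$, then at most $\zeta(r-|B|)$ of the sets $T_j$ are disjoint from $B$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\varepsilon\le\gamma/4$. Fix $I$ with $|I|\le\varepsilon n$ and put $x:=\lfloor\gamma|I|\rfloor+1$. When the current set has size $y$, part (c) of Lemma \ref{lem:U} shows that a column outside $I$ causes a deletion with conditional probability at least $\pi_y:=q(1-n^{-ty/n})$. The number of columns needed to bring the size below $x$ is therefore dominated by a sum $\Sigma$ of independent geometric variables with parameters $\pi_x,\dots,\pi_r$. Since $1/(1-e^{-z})\le1+1/z$,
\begin{align*}
\sum_{y=1}^r\frac1{\pi_y}\le\frac{r+2n/t}{q}\le\frac{(q-\gamma)n}{q}\le(1-\gamma)n.
\end{align*}
At $s:=\gamma\pi_x/2$, the moment generating function of the variable with parameter $\pi_y$ is at most
\begin{align*}
\frac1{1-s/\pi_y}\le\exp\left(\frac{s}{(1-\gamma/2)\pi_y}\right).
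\end{align*}
Hence $\E e^{s\Sigma}\le e^{s(1-\gamma/2)n}$. Using $\pi_x\ge2\gamma\min\{1,tx(\log n)/n\}$, we obtain
\begin{align*}
\Prob(|\mathcal{G}(I)|\ge x)\le\Prob\bigl(\Sigma>(1-\gamma/4)n\bigr)\le e^{-\gamma^3n/4}+n^{-\gamma^3tx/4}.
\end{align*}
Choose $\varepsilon$ so small that there are at most $e^{\gamma^3n/8}$ sets $I$. Since $x\ge\max\{1,\gamma|I|\}$, we can choose $t$ so that $\gamma^3tx/4\ge|I|+4$ for all $I$. The sum of the bounds over $I$ is then at most $n^{-2}$, and Markov's inequality gives (i).

For (ii), let $y:=r-|B|$ and $x:=\lfloor\zeta y\rfloor+1$. For each $y$, the probability that some such $B$ is disjoint from $x$ of the sets $T_j$ is at most $n^yn^xn^{-t\varepsilon\gamma x}$. This is at most $n^{-2}$ when $t$ is large enough. Summing over $y$ completes the proof.
\end{proof}

For $B\subset[r]$ and $0\le j\le n$, define
\begin{align*}
K_j(B)&:=\Bigl\{(x_\tau)_{\tau\in B}\in H^B:\ \sum_{\tau\in B}V_{i\tau}x_\tau\perp L_i\ \text{ for all } 1\le i\le j\Bigr\},\\
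\kappa_j(B)&:=\dim K_j(B),\qquad\nu_j(B):=\kappa_j(B)-h|B|+\sum_{i=1}^jd_i.
\end{align*}
The number $\nu_j(B)$ counts the dependencies among these equations. That is, it is the dimension of the space of $(z_1,\dots,z_j)\in L_1\times\dots\times L_j$ such that $\sum_iV_{i\tau}z_i=0$ for all $\tau\in B$. It is nonnegative and nondecreasing in $j$. The condition $\nu_n([r])=0$ says exactly that no nonzero $Z\in\real^\Omega$ satisfies $U^\top Z=0$ and $ZV=0$.

For $\tau\in B$, let $W_j(B,\tau)$ be the orthogonal complement in $H$ of the space $\{x_\tau:x\in K_{j-1}(B)\}$. It depends only on the columns before the $j$-th. The elements of $K_{j-1}(B)$ with $x_\tau=0$ form a copy of $K_{j-1}(B\setminus\{\tau\})$. So the codimension of $W_j(B,\tau)$ in $H$ is
\begin{align}\label{eq:b}
b_j(B,\tau):=\kappa_{j-1}(B)-\kappa_{j-1}(B\setminus\{\tau\}).
\end{align}
Consider the map on $K_{j-1}(B)$ that sends $x$ to the projection of $x_\tau$ onto $L_j$. Its rank is $G(W_j(B,\tau),N_j)$. The space $K_j(B)$ is the kernel of a Gaussian linear combination of these maps over $\tau\in T_j\cap B$. Almost surely, the rank of the combination is at least the rank of each term. Therefore, for all $j$ and $B$,
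\begin{align}\label{eq:step}
\kappa_j(B)\le\kappa_{j-1}(B)-G(W_j(B,\tau),N_j)\qquad(\tau\in T_j\cap B).
\end{align}

\begin{proposition}\label{prop:near}
With high probability, every $B\subset[r]$ with $h|B|\ge\sum_jd_j$ satisfies
\begin{align*}
\nu_n(B)\le\zeta h(r-|B|)+Cn\log n.
\end{align*}
\end{proposition}
\begin{proof}
First, we bound the accumulated error. A \emph{path} is a sequence of sets $B_n,\dots,B_0\subset[r]$ in which each step $j$ is either unmarked, with $B_{j-1}=B_j$, or has a mark $\tau_j\in B_j$, with $B_{j-1}\in\{B_j,B_j\setminus\{\tau_j\}\}$. There are at most $2^r(2r+1)^n$ paths. Put $u_j:=u(W_j(B_j,\tau_j),N_j)$ at marked steps and $u_j:=0$ at the others. For a fixed path, we expose the columns in increasing order. Lemma \ref{lem:col}(ii) gives
\begin{align*}
\E\exp\Bigl(4\gamma\sum_ju_j\Bigr)\le(\mathcal{M}+3)^n.
\end{align*}
By a union bound, with high probability,
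\begin{align}\label{eq:paths}
\sum_{j=1}^nu_j\le Cn\log n\qquad\text{on every path.}
\end{align}
Fix $\Omega$ and $V$ for which \eqref{eq:d}, \eqref{eq:step}, \eqref{eq:paths}, and the conclusions of Lemma \ref{lem:T} hold. Only the coins remain random.

Next, we define a random path from $B_n:=B$ by going through $j=n,\dots,1$. If $T_j\cap B_j=\emptyset$, we call $j$ \emph{idle} and leave it unmarked. Otherwise, we mark $\tau_j:=\min(T_j\cap B_j)$ and distinguish two cases.
\begin{itemize}
\item If $d_j\le q\,b_j(B_j,\tau_j)$, we put $j$ in a set $I$ and let $B_{j-1}:=B_j$.
\item Otherwise, we call $j$ a \emph{trial}, and we delete $\tau_j$ exactly when $\chi_j=1$.
\end{itemize}
The type of step $j$ is determined by $\chi_{j+1},\dots,\chi_n$. At an idle step, we have $\kappa_j(B_j)\le\kappa_{j-1}(B_j)$. At the other steps, we use \eqref{eq:b}, \eqref{eq:step}, and the definition of the error. For all three types, we obtain
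\begin{align*}
\kappa_j(B_j)\le\E\bigl[\kappa_{j-1}(B_{j-1})\mid\chi_{j+1},\dots,\chi_n\bigr]-d_j\mathbf 1_{\{j\in I\}}+u_j.
\end{align*}
Since $\kappa_0(B_0)=h|B_0|$, summing and using \eqref{eq:paths} gives
\begin{align}\label{eq:game}
\kappa_n(B)\le\E\Pi+Cn\log n,\qquad\Pi:=h|B_0|-\sum_{j\in I}d_j.
\end{align}

Finally, we bound $\Pi$. Let $e(B):=h|B|-\sum_jd_j\ge0$.

Suppose that $|B_0|<\varepsilon\gamma n$. If $|I|>\varepsilon n$, then $\Pi\le0$, because $d_j\ge\gamma h$. If $|I|\le\varepsilon n$, we use the fact that the path is the greedy process for $I$ started from $B$. On the event of Lemma \ref{lem:T}(i), which covers all such $I$ at once, we have $|B_0|\le|\mathcal{G}(I)|\le\gamma|I|$, and again $\Pi\le0$. The complement of that event contributes at most $hr/n\le h$ to $\E\Pi$.

Now suppose that $|B_0|\ge\varepsilon\gamma n$. Let $a$ be the number of trials and $a'\le a$ the number of deletions. At an idle step, $T_j$ is disjoint from $B_0$. By Lemma \ref{lem:T}(ii), there are at most $\zeta(r-|B|+a')$ idle steps. From \eqref{eq:d} and $\zeta\le\gamma/2$,
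\begin{align*}
\Pi=e(B)-ha'+\sum_{j\notin I}d_j\le e(B)+\zeta h(r-|B|)+h\bigl((q-\gamma)a-a'\bigr).
\end{align*}
Hoeffding's lemma, applied successively at the trials, gives $\E e^{8\gamma((q-\gamma)a-a')}\le1$. So the positive part of $(q-\gamma)a-a'$ has expectation at most $1/(8\gamma)$.

Combining the two cases gives $\E\Pi\le e(B)+\zeta h(r-|B|)+Cn$. The proposition follows from \eqref{eq:game}, since $\nu_n(B)=\kappa_n(B)-e(B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
We have $\zeta h\le(1-p)r/8$. Hence we can choose an integer $\ell$ of order $\log n$ such that the bound of Proposition \ref{prop:near} is at most $\ell(1-p)r/4$ when $|B|=r-\ell$. By \eqref{eq:d},
\begin{align*}
h(r-\ell)-\sum_jd_j\ge r(m+n-r)-pmn-Cn\log n\ge\bigl((1-p)C_0-C\bigr)n\log n.
\end{align*}
Here $C$ does not depend on $C_0$, so we choose $C_0$ to make the right-hand side nonnegative. Then, with high probability,
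\begin{align}\label{eq:Q}
\nu_n([r]\setminus Q)\le\ell(1-p)r/4\qquad\text{for all }Q\subset[r]\text{ with }|Q|=\ell.
\end{align}

Call $\tau$ \emph{good for $j$} if $\dim W_j([r],\tau)\le(1-p)r/4$. The projection of $K_{j-1}([r])$ onto the blocks in $Q$ has dimension
\begin{align*}
\kappa_{j-1}([r])-\kappa_{j-1}([r]\setminus Q)=\ell h+\nu_{j-1}([r])-\nu_{j-1}([r]\setminus Q).
\end{align*}
This is at most the sum of the dimensions of the $\ell$ separate projections. Therefore,
\begin{align*}
\sum_{\tau\in Q}\dim W_j([r],\tau)\le\nu_{j-1}([r]\setminus Q)\le\nu_n([r]\setminus Q).
\end{align*}
So \eqref{eq:Q} implies that, for every $j$, fewer than $\ell$ indices fail to be good.

Goodness for $j$ depends only on the earlier columns, and we condition on those columns alone. If at least $r/2$ indices are good, then Lemma \ref{lem:U}(c) shows that $T_j$ contains a good index except with probability $n^{-tr/(2n)}\le n^{-2}$. By Lemma \ref{lem:col}(i), every good $\tau$ has $G(W_j([r],\tau),N_j)=d_j$ except with probability $re^{-cn}$. Taking a union bound over $j$ and using \eqref{eq:step}, we find that, with high probability,
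\begin{align*}
\kappa_j([r])\le\kappa_{j-1}([r])-d_j\qquad(j\in[n]).
\end{align*}
Hence $\nu_n([r])=0$.

It remains to check the rank. Lemma \ref{lem:T}(i) with $I=\emptyset$ gives a run of the greedy process that deletes every index. This run matches the indices $\tau$ to distinct columns $j$ with $\tau\in T_j$. So $V$ has rank $r$ almost surely. Since $U$ also has rank $r$, the matrix $X_*$ is a regular zero in $M_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The lower bound is the dimension count. For the upper bound, we need only a regular point. We repeat the above argument with all entries of $U$ and $V$ Gaussian, and with $T(N):=[r]$ for every $N$.

Parts (a) and (c) of Lemma \ref{lem:U} are now immediate. Moreover, $\varphi(N)=0$ unless $|N|<r$, which has probability at most $e^{-c_*n}$. So (b) holds with $\mathcal{M}\le2$. Lemmas \ref{lem:col} and \ref{lem:T}, \eqref{eq:d}, and \eqref{eq:step} use no other property of the supports and remain valid.

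In Proposition \ref{prop:near}, the mark is now always $\min B_j$ when $B_j\ne\emptyset$. Thus, only $2^r2^n$ paths need to be considered, and the term $Cn\log n$ in \eqref{eq:paths} and in the proposition becomes $Cn$. We can therefore take $\ell$ to be a constant in the proof of Theorem \ref{thm:zero}. With high probability, $\sum_jd_j=|\Omega|-rn$. That proof then shows that, outside an event of probability $O(1/n)$,
\begin{align*}
r(m+n-r)\ge|\Omega|+\ell h\quad\Longrightarrow\quad UV^\top\text{ is a regular point of }M_r.
\end{align*}
In the present case, no $T_j$ misses a nonempty set, and the statement about the coins in Lemma \ref{lem:T}(i) does not depend on $\Omega$. The remaining exceptional events have probability $O(n^{-2})$. So the implication holds with high probability for all $r$ with $|r-r_*|\le\log^2n$ at once. By \eqref{eq:omega}, it applies to $r=r_\Omega+C$ for a large integer constant $C$.
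\end{proof}

\section{Convergence Analysis}\label{sec:conv}
This section shows that a regular zero leads to a completion of any data. The two propositions are deterministic and hold for every pattern $\Omega$.

\subsection{Existence and computation of a completion}
Let $X_*=UV^\top$ be a regular zero of rank $r$. The map $J(E,F):=P_\Omega(EV^\top+UF^\top)$ is onto $\real^\Omega$. Let $J^+$ be its Moore-Penrose inverse.

\begin{proposition}\label{prop:fixed}
Let $a:=\norm{P_\Omega A}>0$, $b:=\norm{J^+}$, and $s\ge2b\sqrt a$. The map
\begin{align*}
\Psi(E,F):=s^{-1}J^+P_\Omega(A-EF^\top)
\end{align*}
is a contraction with factor $1/2$ on the closed ball of radius $2ab/s$ about the origin. At its fixed point, $(sU+E)(sV+F)^\top$ is a completion of $A$ of rank at most $r$.
\end{proposition}
\begin{proof}
On the ball, $\norm{EF^\top}\le2a^2b^2/s^2\le a/2$, so $\Psi$ maps the ball into itself. The derivative of $(E,F)\mapsto EF^\top$ has operator norm at most $2ab/s$ there. Hence the Lipschitz constant of $\Psi$ is at most $2ab^2/s^2\le1/2$. At the fixed point,
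\begin{align*}
P_\Omega\bigl((sU+E)(sV+F)^\top\bigr)=sJ(E,F)+P_\Omega(EF^\top)=P_\Omega A,
\end{align*}
as required.
\end{proof}

Computing $J^+$ and evaluating $\Psi$ each take a number of arithmetic operations that is polynomial in $m$ and $n$.

\subsection{Linear convergence of the hybrid methods}
The analysis in \cite{sakai} uses only the first bound in \eqref{eq:xi}. The second bound expresses the fact, exploited by Gilbert and Nocedal \cite{gilbert}, that the Hestenes-Stiefel parameter is small after a short step. Together, the two bounds keep the search direction away from orthogonality to the gradient.

\begin{proposition}\label{prop:cg}
If $X_*\in M_r$ is a regular zero, then the conclusion of Theorem \ref{thm:main}(iii) holds with constants $s_0$ and $\vartheta$ that depend only on $\Omega$, $X_*$, $c_1$, and $c_2$.
\end{proposition}
\begin{proof}
Since $R_{sX}(s\Xi)=sR_X(\Xi)$, dividing $A$ and $X_0$ by $s$ divides the whole sequence by $s$. So we may assume that $X_0=X_*$ and that $f(X_0)=\norm{P_\Omega A}^2\le1$ is as small as we wish.

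Regularity is an open condition. By smoothness, there are $\varrho>0$ and $L\ge1$, independent of $A$, such that $\mathcal{B}:=\{X\in M_r:\norm{X-X_*}\le\varrho\}$ is compact and
\begin{gather}
\label{eq:l1}f(X)\le L\norm{\grad f(X)}^2,\qquad\norm{R_X(\Xi)-X}\le L\norm\Xi,\\
\label{eq:l2}\bigl|\mathrm{D}(f\circ R_X)(\Xi)[\Xi]-\mathrm{D}(f\circ R_X)(0)[\Xi]\bigr|\le L\norm\Xi^2,\\
\label{eq:l3}\norm{\grad f(R_X(\Xi))-\omega\,\mathrm{D}R_X(\Xi)[\grad f(X)]}\le L\norm\Xi
\end{gather}
for all $X\in\mathcal{B}$ and $\Xi\in T_XM_r$ with $0<\norm\Xi\le\varrho$. Here $\omega=1-O(\norm\Xi)$ is the scaling factor for the step $\Xi$. The first inequality in \eqref{eq:l1} holds because, at a regular point, the projection onto $T_XM_r$ is injective on $\real^\Omega$. Put
\begin{gather*}
f_k:=f(X_k),\quad\Theta_k:=\frac{f_k\norm{\eta_k}^2}{\ip{g_k,\eta_k}^2},\quad\Delta_k:=1-\frac{f_{k+1}}{f_k},\quad e_k:=\alpha_k\norm{\eta_k},\\
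L':=\frac{L^3}{\sigma^2c_1^2},\qquad\Theta:=L'L^2+L,\qquad\vartheta:=1-\frac{c_1(1-c_2)}{L\Theta}.
\end{gather*}
Take $f_0$ so small that
\begin{align}\label{eq:small0}
\frac L{c_1}\sum_{i=0}^\infty\sqrt{\Theta\vartheta^if_0}<\varrho.
\end{align}
We prove by induction that $X_k\in\mathcal{B}$, $f_k\le\vartheta^kf_0$, and $\Theta_k\le\Theta$ until the method stops. If it stops in $\mathcal{B}$, then it is at a completion by \eqref{eq:l1}. For $k=0$, \eqref{eq:l1} gives $\Theta_0\le L$.

Assume that the claims hold up to $k$. Every step satisfying the first condition in \eqref{eq:wolfe} obeys
\begin{align}\label{eq:len}
e_k\le\frac{\Delta_k\sqrt{f_k\Theta_k}}{c_1}\le\frac{\sqrt{\Theta\vartheta^kf_0}}{c_1}<\varrho.
\end{align}
That condition therefore holds for short steps and fails at length $\varrho$. Apply the mean value theorem on the interval up to the first positive step at which it holds with equality. This gives a step satisfying both conditions in \eqref{eq:wolfe}, so the method is well defined. For any such step, \eqref{eq:l1}, \eqref{eq:small0}, and \eqref{eq:len} show that $X_{k+1}\in\mathcal{B}$.

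The second condition in \eqref{eq:wolfe} and \eqref{eq:l2} give $e_k\ge(1-c_2)\sqrt{f_k/\Theta_k}/L$. Comparing this with \eqref{eq:len}, we obtain $\Delta_k\ge c_1(1-c_2)/(L\Theta_k)$. Hence $f_{k+1}\le\vartheta f_k$.

Suppose that $g_{k+1}\ne0$. From \eqref{eq:xi}, \eqref{eq:l3}, \eqref{eq:l1}, and \eqref{eq:len},
\begin{align*}
\xi_{k+1}^2\frac{f_{k+1}}{f_k}\le\min\left\{1-\Delta_k,\ \frac{L^3e_k^2}{\sigma^2f_k}\right\}\le\min\{1-\Delta_k,\ L'\Delta_k^2\Theta\}.
\end{align*}
Multiplying \eqref{eq:dy} at index $k+1$ by $f_{k+1}$ gives
\begin{align*}
\Theta_{k+1}\le\min\{1-\Delta_k,\ L'\Delta_k^2\Theta\}\,\Theta+L.
\end{align*}
If $\Delta_k\ge L/\Theta$, the first term in the minimum gives $\Theta_{k+1}\le\Theta$. Otherwise, the second gives $\Theta_{k+1}\le L'L^2+L=\Theta$. This completes the induction.

By \eqref{eq:l1} and \eqref{eq:len}, the iterates form a Cauchy sequence in $\mathcal{B}$. Its limit lies in $M_r$ and satisfies $f=0$.
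\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (iii)]
By Theorem \ref{thm:zero} and \eqref{eq:omega}, with high probability, $\Omega$ has a regular zero of rank at most $r_\Omega+C\log n$. Proposition \ref{prop:fixed} gives the first claim of (i), the case $P_\Omega A=0$ being trivial. If $r<r_\Omega$, then $P_\Omega(M_r)$ is a semialgebraic set of dimension less than $|\Omega|$. Its closure has the same dimension and hence measure zero in $\real^\Omega$. This gives the second claim.

For (iii), by Proposition \ref{prop:cg}, it suffices to show that a regular zero $X$ of rank $r<\min\{m,n\}$ yields one of rank $r+1$. Choose $x$ outside the column space of $X$ and $y$ outside its row space. Since $P_\Omega$ is a submersion at $X$, there are $X_s\in M_r$ with $X_s\to X$ as $s\to0$ and $P_\Omega X_s=-sP_\Omega(xy^\top)$. For small $s\ne0$, the point $X_s$ is regular, and $x$ and $y$ lie outside its column and row spaces. Then $X_s+sxy^\top$ has rank $r+1$ and vanishes on $\Omega$. Its column and row spaces contain those of $X_s$, so it is regular.
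\end{proof}

\section{Conclusion and Future Work}\label{sec:end}
This paper studied matrix completion on random patterns of fixed density and bounded aspect ratio. It showed that the dimension count determines the rank needed for all real data up to $O(\log n)$, and the generic completion rank up to $O(1)$. For example, when half of the entries of a square matrix are observed at random, with high probability all data can be fitted with rank
\begin{align*}
\left(1-\frac1{\sqrt2}\right)n+O(\log n).
\end{align*}
The hybrid Riemannian conjugate gradient methods reach such a fit from a large multiple of the proposed point.

Three questions are left open. The first is whether $O(\log n)$ can be replaced by a constant for real data. The second is how the constants $s_0$ and $\vartheta$ depend on $n$; our proof shows that $X_*$ is regular but does not estimate its conditioning. The third is at which rank the methods succeed from an unstructured random initial point.

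\end{document}
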